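# MINIMAX RATES FOR NONLINEAR COMBINATIONS OF k-NN ESTIMATORS WITH VARYING k AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

The k-nearest neighbor density and regression estimators at a point, taken for all $k$, are regarded as data, and the minimax rate for estimating the regression at that point from them is determined. The regression has Hölder smoothness $s>1$, the design density is bounded away from 0 and has smoothness $\gamma\ge0$, and the errors are independent of the covariate, with bounded sixth moment. Linear combinations can use $\min(s,\gamma+1)$ derivatives. On the line, nonlinear combinations attain a faster rate if and only if $s>5(\gamma+1)$. Their minimax mean squared error is then of order $n^{-2s/(2s+5)}$ for slopes bounded away from 0, and for unrestricted slopes they gain up to a quarter of a derivative. In two or more dimensions no combination improves on the linear rate.

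*AMS* 2020 *subject classifications.* Primary 62G08, 62C20; secondary 62G20, 62G30.

*Key words and phrases.* Nearest neighbor, regression estimation, induced order statistics, minimax rate, design density, mixtures, moment matching.

**1. Introduction.** Instead of choosing the number $k$ of neighbors, one may combine the k-nearest neighbor (k-NN) estimators for many values of $k$. Bhattacharya and Mack (1987) showed that the k-NN density and regression estimators at a point follow asymptotic linear models as $k$ varies. They used these models to construct linear combinations with smaller asymptotic mean squared error (MSE) than that of the best single $k$. Two of their remarks point further. Remark 3.4 obtains faster rates when the regression $\mu$ and the design density $f$ are both smoother. Remark 3.3 proposes, in the density problem, a nonlinear combination which draws on the residuals of the linear model. We ask how far such improvements can go in the regression problem, if every function of the two sequences of estimators is allowed.

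Higher-order bias correction of nearest neighbor methods has since been studied by Samworth (2012), Biau and Devroye (2015), Okuno and Shimodaira (2020), Cao, Okuno, Nakagawa and Shimodaira (2021) and Demirkaya et al. (2024). The closest of these results to ours is that of Cao et al. For binary responses in dimension $d$, they attain the optimal MSE $n^{-2s/(2s+d)}$ of Stone (1980) by polynomial regression on the distances, assuming that both $f$ and $f\mu$ have smoothness $s$. Polynomial regression on the covariates themselves needs no derivatives of $f$, so Stone's lower bound does not tell us whether such an assumption is necessary. Fan (1992, 1993) showed that the term involving $f'$ in the bias destroys the minimax efficiency of the Nadaraya–Watson estimator. That result concerns a particular estimator and leaves open whether some other treatment of the same information could remove the effect of the design.

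We determine the exact rate for every pair of smoothness indices, $s>1$ for $\mu$ and $\gamma\ge0$ for $f$. We assume that $f$ is bounded away from 0 near the point and that the errors are independent of the covariate, with an unknown distribution having bounded sixth moment. Linear combinations serve as the benchmark, and they behave as if $\mu$ had $\min(s,\gamma+1)$ derivatives. The results of Section 2 are that

(i) for $d=1$, nonlinear combinations beat this benchmark exactly when $s>5(\gamma+1)$, and if the slope of $\mu$ is bounded away from 0 their optimal MSE is then of order $n^{-2s/(2s+5)}$, which does not involve $\gamma$;

(ii) for $d=1$, $s>5(\gamma+1)$ and unrestricted slope, they behave as if $\mu$ had $s(4\gamma+5)/(4s+5)$ derivatives; and

(iii) for $d\ge2$, nothing beats the benchmark. The ceiling of $\gamma+1$ derivatives persists when the errors are standard normal, $f$ is known and $\mu$ is an affine function known up to its sign.

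The line is exceptional because its spheres have two points. Given the distance of a neighbor, its response follows a two-component mixture, and three moments suffice to eliminate the mixing weights. In higher dimensions a small change of the design can offset a shift of $\mu$ in any number of moments.

The estimator behind (i) and (ii) is constructed in Section 3, and consequences are drawn in Section 4. Sections 5 and 6 contain the remaining proofs. Several tools are borrowed. Moment equations for finite mixtures are classical [see Lindsay (1989)], and their instability when components merge was analyzed by Heinrich and Kahn (2018) and Wu and Yang (2020). Here the components do merge at the point of interest, and the weights may vary irregularly with the distance. Our upper bound goes through a modulus of continuity, in the manner of Donoho and Liu (1991). The lower bounds use moment matching for normal mixtures, as in Cai and Low (2011) and Wu and Yang (2020).

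**2. The main results.** Let $(X_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Z)$, where $X\in\mathbb R^d$ has density $f$ and $Z=\mu(X)+\varepsilon$. We take the point of estimation to be 0. Let $B$ be the closed Euclidean unit ball and $v_d$ its volume. Put $Y_i=|X_i|$, with order statistics $Y_{n1}<\dots<Y_{nn}$ and induced order statistics $Z_{n1},\dots,Z_{nn}$, and write $m(r)=E(Z\mid Y=r)$. The k-NN estimators are

$$f_{nk}=\frac{k}{nv_dY_{nk}^d},\qquad \mu_{nk}=\frac1k\sum_{j=1}^kZ_{nj},\qquad 1\le k\le n.\tag{1}$$

(We use $k$ rather than $k-1$ in $f_{nk}$ so that $Y_{n1}$ is retained.)

A *combination* is any measurable function of the $2n$ variables in (1). A *linear combination* has the form $w_0+\sum_kw_k\mu_{nk}$, where the coefficients may depend on $f_{n1},\dots,f_{nn}$. Since $Z_{nk}=k\mu_{nk}-(k-1)\mu_{n,k-1}$, the combinations are just the symmetric functions of the pairs $(Y_i,Z_i)$. They include weighted and bagged nearest neighbor estimators, local medians, Nadaraya–Watson estimators with radial kernels, and any of these tuned by a rule based on the same pairs.

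For $t>0$ let $\|g\|_t$ be the Hölder norm on $B$. This is the largest of the suprema of the absolute partial derivatives of orders at most $\lceil t\rceil-1$ and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of those of order $\lceil t\rceil-1$. Let $\|g\|_0=\sup_B|g|$. Fix $0\le\gamma<\infty$, $1<s\le\infty$ and $L\ge\max(15,2v_d,2/v_d)$. Our assumptions are as follows:

1. $f\ge1/L$ on $B$ and $\|f\|_\gamma\le L$.
2. $\|\mu\|_s\le L$. For $s=\infty$ this is to mean that $\mu$ is affine on $B$ and $\|\mu\|_2\le L$.
3. $\varepsilon$ is independent of $X$, $E\varepsilon=0$ and $E\varepsilon^6\le L$.

For $0\le\lambda\le1$, let $\mathcal P_\lambda$ be the class of distributions satisfying Assumptions 1, 2, 3 and $|\nabla\mu(0)|\ge\lambda$. Thus $\mathcal P_0$ places no lower bound on the slope. Define

$$R_n(\lambda)=\inf_{\hat\alpha}\sup_{P\in\mathcal P_\lambda}E_P\{\hat\alpha-\mu(0)\}^2,$$

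where $\hat\alpha$ runs over all combinations. Define $R_n^{\rm lin}(\lambda)$ in the same way with linear combinations. Finally, put

$$p=\gamma+1,\qquad\kappa=\min(s,p).$$

Positive constants $c$, $C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $d,s,\gamma,L$. In particular, $\lambda$ may vary with $n$. For $s=\infty$, exponents involving $s$ are read as their limits, and $r^s=0$ for $0\le r\le1$.

We begin with the benchmark.

PROPOSITION L. *Under Assumptions* 1, 2 *and* 3, *for every* $d\ge1$,

$$R_n^{\rm lin}(\lambda)\asymp n^{-2\kappa/(2\kappa+d)}.$$

Theorem U.1 treats arbitrary combinations in the univariate case and Theorem M.1 treats them in the multivariate case.

THEOREM U.1. *Let $d=1$ and let Assumptions* 1, 2 *and* 3 *hold.*

(i) *If $s\le5p$, then $R_n(\lambda)\asymp n^{-2\kappa/(2\kappa+1)}$.*

(ii) *If $5p<s\le\infty$, then*

$$R_n(\lambda)\asymp\left\{n\max(\lambda,n^{-\nu})^4\right\}^{-2s/(2s+5)},\qquad\nu=\frac{s-5p}{8sp+6s+5}.\tag{2}$$

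*In particular, in this case,*

$$R_n(1)\asymp n^{-2s/(2s+5)},\qquad R_n(0)\asymp n^{-2\kappa^*/(2\kappa^*+1)},\qquad\kappa^*=\frac{s(4\gamma+5)}{4s+5}.$$

THEOREM M.1. *Let $d\ge2$ and let Assumptions* 1, 2 *and* 3 *hold. Then*

$$R_n(\lambda)\asymp n^{-2\kappa/(2\kappa+d)}.$$

*Moreover, for each $n$ there are a density $f$ satisfying Assumption* 1 *and a number $\theta\asymp n^{-p/(2p+d)}$ with the following property. With design $f$ and standard normal errors, the joint distributions of the variables* (1) *under $\mu(u)=\theta+u_1$ and under $\mu(u)=-(\theta+u_1)$ are within total variation distance $1/2$.*

REMARK 2.1. As $s$ increases from $5p$ to $\infty$, $\kappa^*$ increases strictly from $\gamma+1$ to $\gamma+5/4$. Hence $R_n(\lambda)/R_n^{\rm lin}(\lambda)\to0$ if and only if $d=1$ and $s>5(\gamma+1)$.

REMARK 2.2. Each lower bound for $R_n(\lambda)$ comes from two distributions with the same design, standard normal errors and regressions $\mu$ and $-\mu$. Knowledge of the design and of the error distribution would therefore not improve the rates. These distributions depend on $n$. The theorems concern the worst-case risk at a given point, and make no assertion about integrated risk.

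REMARK 2.3. The gain in Theorem U.1(ii) depends on the independence in Assumption 3. If that assumption is replaced by conditional mean 0, continuous conditional variance and bounded conditional fourth moment, as in Bhattacharya and Mack (1987), then no combination improves on $n^{-2p/(2p+1)}$, even for affine $\mu$ with slope $\pm1$. This is proved at the end of Section 6.

**3. Moment equations and nonlinear combinations of k-NN estimators.** In this section $d=1$. Let $\mu_e$ and $\mu_o$ be the even and odd parts of $\mu$, let $S$ be the sign of $X$, and put $\beta(r)=E(S\mid Y=r)$, $\sigma^2=E\varepsilon^2$ and $\tau=E\varepsilon^3$. Then $Z=\mu_e(Y)+S\mu_o(Y)+\varepsilon$. Given $Y=r$, the mean and the second and third central moments of $Z$ are

$$m=\mu_e+\beta\mu_o,\qquad m_2=\sigma^2+(1-\beta^2)\mu_o^2,\qquad m_3=\tau-2\beta(1-\beta^2)\mu_o^3.$$

The term $\beta\mu_o$ is what limits linear combinations, since $\beta$ is only as smooth as $f$. But wherever $\mu_o(r)\ne0$,

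$$\mu_e(r)=m(r)+\frac{m_3(r)-m_3(0)}{2\{m_2(r)-m_2(0)\}},\tag{3}$$

and the design has dropped out.

We cannot simply substitute estimates in (3), because $m$, $m_2$ and $m_3$ may be irregular and the denominator vanishes at 0. It turns out, however, that a fixed number of integrated moments is enough. For $0<h\le1$, an integer $K$ and two distributions $P,\tilde P$ of $(X,Z)$, let

$$\rho_h(P,\tilde P)=\max_{0\le i\le K,\ 0\le j\le3}\ h^{-1}\left|(E_P-E_{\tilde P})\left[1(Y\le h)(Y/h)^iZ^j\right]\right|.$$

Let $T$ be the Taylor polynomial of $\mu$ at 0 of degree $\lceil s\rceil-1$ (degree 1 if $s=\infty$), and let $T_o$ be its odd part. A tilde marks quantities belonging to $\tilde P$. Put

$$\Lambda_h=\max_{0\le r\le h}\max\{|T_o(r)|,|\tilde T_o(r)|\}.$$

THEOREM U.2. *Let $d=1$. There is an integer $K$, depending only on $s,\gamma,L$, such that for all $P,\tilde P\in\mathcal P_0$ and $0<h\le1$,*

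$$|\mu(0)-\tilde\mu(0)|\le C\{h^s+h^\gamma\Lambda_h+\rho_h(P,\tilde P)\},\tag{4a}$$

*and, if $\Lambda_h>0$,*

$$|\mu(0)-\tilde\mu(0)|\le C\{h^s+\Lambda_h^{-2}\rho_h(P,\tilde P)\}.\tag{4b}$$

The proof is in Section 5. Here we deduce the upper bound in (2). Let $s>5p$ and set

$$\ell=\max(\lambda,n^{-\nu}),\quad h=(n\ell^4)^{-1/(2s+5)},\quad\delta=(n\ell^4)^{-s/(2s+5)},\quad h_0=\ell^4h^5.\tag{5}$$

Since $\nu<1/4$, we have $h_0\le h\le1$. Direct calculation gives

$$h^s\le\delta,\qquad nh_0\delta^2=1,\qquad \ell h_0^p/\delta=(n^\nu\ell)^{(8sp+6s+5)/(2s+5)}\ge1.\tag{6}$$

Consider the pseudometric

$$\mathcal D=\max\{(nh)^{1/2}\rho_h,\ (nh_0)^{1/2}\rho_{h_0}\}.$$

It depends on finitely many moments, so $\mathcal P_0$ contains a $\mathcal D$-dense sequence. Let $P_n$ be the empirical distribution, and let $\hat P$ be the first member of this sequence for which

$$\mathcal D(\hat P,P_n)\le1+\inf_{\tilde P\in\mathcal P_0}\mathcal D(\tilde P,P_n).$$

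Our estimator $\hat\alpha$ is the value at 0 of the regression function of $\hat P$. It is a measurable symmetric function of the pairs $(Y_i,Z_i)$, and so is a combination.

Let $P\in\mathcal P_\lambda$ be the true distribution and put $t=\mathcal D(P,\hat P)\le1+2\mathcal D(P,P_n)$. Each empirical moment entering $\rho_h$ has variance at most $C/(nh)$, because $f$, $\mu$ and $E\varepsilon^6$ are bounded. The same holds with $h_0$ in place of $h$. Hence $Et^2\le C$.

Apply Theorem U.2 with $\tilde P=\hat P$. By the equivalence of norms on polynomials of bounded degree, applied to $T_o(hy)$ and $\tilde T_o(hy)$, there is $c_1>0$ such that

$$\Lambda_h\ge c_1h|\mu'(0)|\ge c_1\lambda h,\qquad\Lambda_{h_0}\le C(h_0/h)\Lambda_h.$$

If $\Lambda_h\ge c_1\ell h$, then (4b) and (6) give

$$|\hat\alpha-\mu(0)|\le C\{\delta+t(nh)^{-1/2}(\ell h)^{-2}\}=C(1+t)\delta.$$

Otherwise $\ell>\lambda$, so that $\ell=n^{-\nu}$ and $\ell h_0^p=\delta$. Also $\Lambda_{h_0}\le C\ell h_0$, and (4a) with window $h_0$ gives

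$$|\hat\alpha-\mu(0)|\le C\{h_0^s+\ell h_0^p+t(nh_0)^{-1/2}\}\le C(1+t)\delta.$$

Thus $E\{\hat\alpha-\mu(0)\}^2\le C\delta^2$, which is the upper bound in (2).

REMARK 3.1. The slope need not be known in order to benefit from it. Take the windows (5) for $\lambda=0$ and include in $\mathcal D$ a third window, $n^{-1/(2s+5)}$. The same argument shows that the resulting estimator attains the orders of $R_n(0)$ on $\mathcal P_0$ and of $R_n(1)$ on $\mathcal P_1$ simultaneously. The construction does use $s$, $\gamma$ and $L$, and we make no claim about its computational cost.

**4. Applications.** Assumptions 1, 2 and 3 remain in force.

4.1. *The smoothness required of the design.* For finite $s$ and any $d$, Theorems U.1 and M.1 show that some combination attains Stone's rate $n^{-2s/(2s+d)}$ on $\mathcal P_0$ if and only if

$$\gamma\ge s-1.$$

Remark 3.4 of Bhattacharya and Mack (1987) takes $d=1$ and $s=\gamma=2+r$ with $0<r<1$, and approaches the rate $n^{-(4+2r)/(5+2r)}$. This rate is attained with $\gamma=1+r$, and no combination attains it with a smaller $\gamma$. For $d\ge2$ and Lipschitz designs, no combination is uniformly faster than the ordinary second-order rate $n^{-4/(4+d)}$, however smooth $\mu$ may be.

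4.2. *Affine regression.* For $s=\infty$, least squares on the covariates has error of order $n^{-1/2}$. The table gives the exponent $a$ for which the minimax MSE of combinations is of order $n^{-a}$.

| | $\gamma=0$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|
| $d=1$, linear combinations, any $\lambda$ | 2/3 | 4/5 | 6/7 |
| $d=1$, all combinations, $\lambda=0$ | 5/7 | 9/11 | 13/15 |
| $d=1$, all combinations, $\lambda=1$ | 1 | 1 | 1 |
| $d=2$, all combinations, any $\lambda$ | 1/2 | 2/3 | 3/4 |

The last column corresponds to the second-order condition on $f$ used by Bhattacharya and Mack. In that case, for $d=1$, linear combinations stop improving at $s=3$. Between $s=3$ and $s=15$ no combination of any kind has a better rate. Beyond $s=15$ the optimal rate begins to improve again.

**5. Proofs of Theorem U.2 and the linear upper bound.** For a polynomial $g$, write $\|g\|=\max_{[0,1]}|g|$. On polynomials of bounded degree this norm is equivalent to the sum of the absolute coefficients and to the norm of $L^2(y^{d-1}dy)$. For such polynomials we also have

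$$|g(y)-g(0)|\le Cy\|g\|\quad(0\le y\le1),\qquad\|g_1g_2\|\ge c\|g_1\|\,\|g_2\|,\tag{7}$$

the second inequality by compactness of the unit sphere. For any $d$, define $T$ as in Section 3 and let $\Omega(r)=\max_{|u|=r}T(u)-\min_{|u|=r}T(u)$. Note that $\Omega(r)\le Cr$ for $r\le1$.

LEMMA 1. *For each $P\in\mathcal P_0$ there is a polynomial $\pi$, with degree and coefficients bounded by $C$, such that $\pi(0)=\mu(0)$ and*

$$|m(r)-\pi(r)|\le C\{r^s+r^\gamma\Omega(r)\},\qquad0<r\le1.$$

PROOF. Let $U$ be uniform on the unit sphere. Put $q(r,U)=f(rU)/Ef(rU)$ and $\bar T(r)=ET(rU)$. Since $Eq(r,U)=1$,

$$m(r)=E[\mu(rU)q(r,U)]=\bar T(r)+E[\{T(rU)-\bar T(r)\}q(r,U)]+O(r^s).$$

By Assumption 1, the Hölder norm of order $\gamma$ of $q(\cdot,U)$ on $[0,1]$ is at most $C$. Its Taylor polynomial $q_0(\cdot,U)$ of degree $\lceil\gamma\rceil-1$, taken to be 0 if $\gamma=0$, therefore satisfies $|q-q_0|\le Cr^\gamma$. Take

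$$\pi(r)=\bar T(r)+E[\{T(rU)-\bar T(r)\}q_0(r,U)].\qquad\square$$

PROOF OF THE UPPER BOUND IN PROPOSITION L. We use polynomial regression on the distances, as do Cao et al. (2021). Let $h=n^{-1/(2\kappa+d)}$ and let $\mathbf v(y)$ be the vector of powers $1,y,y^2,\dots$ up to the degree bound in Lemma 1. Put

$$\hat G=(nh^d)^{-1}\sum_i1(Y_i\le h)\,\mathbf v(Y_i/h)\mathbf v(Y_i/h)^{\mathsf T}.$$

By Assumption 1, the eigenvalues of $E\hat G$ lie in a fixed interval $[2c_0,C_0/2]$ with $c_0>0$, and the entries of $\hat G$ have variances at most $C/(nh^d)$. By Chebyshev's inequality, the eigenvalues of $\hat G$ lie in $[c_0,C_0]$ except on an event of probability at most $C/(nh^d)$. On that exceptional event estimate $\mu(0)$ by 0. Otherwise use the intercept of the least squares fit of $Z_i$ on $\mathbf v(Y_i/h)$ over $\{i:Y_i\le h\}$.

This is a linear combination. Off the exceptional event it gives weights of size at most $C/(nh^d)$ to at most $C_0nh^d$ responses, and it reproduces $\pi(0)$ from the values $\pi(Y_i)$. Given the distances, its bias is therefore $O(h^\kappa)$ by Lemma 1, and its variance is $O(1/(nh^d))$. The MSE is $O(n^{-2\kappa/(2\kappa+d)})$. □

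This also proves the upper bounds in Theorems U.1(i) and M.1.

PROOF OF THEOREM U.2. Write $\rho=\rho_h(P,\tilde P)$, $\Lambda=\Lambda_h$, $\zeta=h^s$ and $y=Y/h$. Note that $\Lambda\le C$. Put $\langle W\rangle=h^{-1}E_P[W1(Y\le h)]$, and define $\langle W\rangle^\sim$ similarly with $\tilde P$. On functions of $y$, each bracket is an integral over $[0,1]$ with a weight between $2/L$ and $2L$. If $\Psi$ is a polynomial of degree at most $K$ in $y$ and at most 3 in $Z$, then

$$|\langle\Psi\rangle-\langle\Psi\rangle^\sim|\le\rho\times(\text{sum of the absolute coefficients of }\Psi).\tag{8}$$

At the end, $K$ is taken large enough to cover all the polynomials used. None of the constants depends on that choice.

For (4a), let $g(y)=\pi(hy)-\tilde\pi(hy)$ and $\Psi=g(y)\{Z-\tilde\pi(hy)\}$. For both distributions $\Omega(r)\le2\Lambda$ when $r\le h$. By Lemma 1, both $\langle\Psi\rangle-\langle g^2\rangle$ and $\langle\Psi\rangle^\sim$ are $O(\|g\|(\zeta+h^\gamma\Lambda))$. Thus (8) gives

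$$c\|g\|^2\le\langle g^2\rangle\le C\|g\|(\zeta+h^\gamma\Lambda+\rho).$$

Since $g(0)=\mu(0)-\tilde\mu(0)$, this proves (4a).

For (4b), split $T(hy)=e(y)+D(y)$ into even and odd parts, and split $\tilde T(hy)$ in the same way. The assertion is symmetric in $P$ and $\tilde P$, so we may assume that $\|D\|=\Lambda$. Put

$$\Delta=e-\tilde e,\qquad V=\Delta+SD,\qquad R=Z-\tilde e(y).$$

We must bound $\Delta(0)=\mu(0)-\tilde\mu(0)$. On $\{Y\le h\}$ we have $R=v+\varepsilon$, where $v$ is a function of $X$ and

$$v=V+O(\zeta)\ \text{ under }P,\qquad v=S\tilde D+O(\zeta)\ \text{ under }\tilde P.\tag{9}$$

Below, $\psi$ denotes a polynomial in $y$ of degree at most $J$. Constants written $C_J$ may depend on $J$, while those written $C$ do not.

*Step* 1: *the first moment.* Apply (8) to $\psi R$. By (7), $|D(y)|$ and $|\tilde D(y)|$ are at most $C\Lambda y$. Hence

$$|\langle\psi\Delta\rangle|\le C\Lambda\int_0^1y|\psi(y)|\,dy+C_J\|\psi\|(\rho+\zeta).\tag{10}$$

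Taking $\psi=\Delta$, whose degree is bounded, we get $\|\Delta\|\le C(\Lambda+\rho+\zeta)$. If $\Lambda\le\rho+\zeta$, this implies (4b), because $\Lambda\le C$. We may therefore assume that $\rho+\zeta<\Lambda$. Then $\|\Delta\|$, $|V|$ and $|v|$ are all at most $C\Lambda$. Put

$$\eta=\rho/\Lambda+\zeta\Lambda,$$

and note that $\rho+\zeta\Lambda\le C\eta$ and $\Lambda(\rho+\zeta)\le C\eta$.

*Step* 2: *the second and third moments.* Let $\omega_2=\sigma^2-\tilde\sigma^2$ and $\omega_3=\tau-\tilde\tau$, and consider

$$\Psi_2=R^2-\tilde D^2-\tilde\sigma^2,\qquad\Psi_3=R^3-(\tilde D^2+3\tilde\sigma^2)R-\tilde\tau.$$

These are polynomials in $(y,Z)$ with bounded coefficients. By Assumption 3,

$$E_P(\Psi_2\mid X)=v^2-\tilde D^2+\omega_2,\qquad E_P(\Psi_3\mid X)=v(v^2-\tilde D^2+3\omega_2)+\omega_3.$$

Under $\tilde P$ the same formulas hold with 0 in place of $\omega_2$ and $\omega_3$. By (9), the two conditional expectations under $\tilde P$ are thus $O(\zeta\Lambda)$ and $O(\zeta\Lambda^2)$. Now define

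$$H=V^2-\tilde D^2+\omega_2=w+2SD\Delta,\qquad w=\Delta^2+D^2-\tilde D^2+\omega_2.$$

Under $P$ the two conditional expectations equal $H+O(\zeta\Lambda)$ and $VH+\omega_3+O(\Lambda|\omega_2|+\zeta\Lambda^2)$. Applying (8) to $\psi\Psi_2$ and $\psi\Psi_3$, we obtain

$$|\langle\psi H\rangle|\le C_J\|\psi\|\eta,\tag{11}$$

$$|\langle\psi(VH+\omega_3)\rangle|\le C\Lambda|\omega_2|\langle|\psi|\rangle+C_J\|\psi\|\Lambda\eta.\tag{12}$$

*Step* 3: *elimination of the design.* Let $A=\|w\|+\Lambda\|\Delta\|$. Since $f\ge1/L$ on both sides of 0, (7) gives

$$\langle H^2\rangle\ge L^{-1}\int_0^1\{(w+2D\Delta)^2+(w-2D\Delta)^2\}\,dy\ge cA^2.$$

On the other hand $H=(w-2\Delta^2)+2\Delta V$, so that

$$\langle H^2\rangle=\langle(w-2\Delta^2)H\rangle+2\langle\Delta VH\rangle.$$

Use (11) with $\psi=w-2\Delta^2$, whose norm is at most $CA$, and (12) with $\psi=\Delta$, whose norm is at most $A/\Lambda$. Both polynomials have bounded degree. It follows that

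$$A\le C(\eta+|\omega_2|+|\omega_3|/\Lambda).\tag{13}$$

*Step* 4: *elimination of the error moments.* Take $\psi=(1-y)^J/\langle(1-y)^J\rangle$. Then

$$\psi\ge0,\qquad\langle\psi\rangle=1,\qquad\|\psi\|\le C_J,\qquad\int_0^1y\psi\,dy\le C/J.$$

By (7), $|H-w(0)|\le CAy$. Hence (11) yields

$$|w(0)|+\langle\psi|H|\rangle\le CA/J+C_J\eta.$$

Similarly $|\Delta(y)-\Delta(0)|\le C\Lambda y$, and (10) yields $|\Delta(0)|\le C\Lambda/J+C_J(\rho+\zeta)$. Multiplying by $\|\Delta\|\le\min(A/\Lambda,C\Lambda)$, we get $\Delta(0)^2\le CA/J+C_J\eta$. Since $\omega_2=w(0)-\Delta(0)^2$,

$$|\omega_2|\le CA/J+C_J\eta.$$

Finally, by (12),

$$|\omega_3|/\Lambda\le C\langle\psi|H|\rangle+C|\omega_2|+C_J\eta\le CA/J+C_J\eta.$$

Substitution in (13) gives $A\le CA/J+C_J\eta$, with $C$ independent of $J$. Fix $J\ge2C$. Then $A\le2C_J\eta$, and

$$|\Delta(0)|\le A/\Lambda\le2C_J(\rho/\Lambda^2+\zeta).\qquad\square$$

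**6. Proofs of the lower bounds.** In this section $X$ is supported on $B$. Except in the last paragraph, the errors are standard normal, which Assumption 3 permits since $L\ge15$. Let $P_0$ have the uniform design and the regression $\mu_0(u)=\ell u_1$, where $0<\ell\le1$.

LEMMA 2. *Let $P_+\in\mathcal P_\lambda$ have design $f$ and regression $\mu$ with $|\mu|\le2$, and suppose that $Y$ has the same distribution under $P_+$ as under $P_0$. Put*

$$\Gamma_j(r)=E_+\{\mu(X)^j\mid Y=r\}-E_0\{\mu_0(X)^j\mid Y=r\},$$

*and suppose that*

$$\sum_{j\ge1}E_0\Gamma_j(Y)^2/j!\le1/(40n).\tag{14}$$

*Let $P_-$ have design $f$ and regression $-\mu$. Then the distributions of $(Y_i,Z_i)_{i\le n}$ under $P_+$ and $P_-$ are within total variation distance $1/2$, and $R_n(\lambda)\ge\mu(0)^2/2$.*

PROOF. We first recall the usual moment bound for normal mixtures. Fix $r$, and let $G_0$ and $G_+$ be the conditional distributions of $\mu_0(X)$ and $\mu(X)$ given $Y=r$, under $P_0$ and $P_+$ respectively. Relative to the standard normal distribution $\Phi$, the conditional densities of $Z$ are

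$$\varphi_i(z)=\int e^{zv-v^2/2}\,dG_i(v),\qquad i\in\{0,+\}.$$

Since $G_0$ has mean 0 and is supported in $[-2,2]$, Jensen's inequality gives $\varphi_0\ge e^{-2}$. Also $\int\varphi_i\varphi_k\,d\Phi=\iint e^{vv'}dG_i(v)\,dG_k(v')$. Expanding the exponential,

$$\int\frac{(\varphi_+-\varphi_0)^2}{\varphi_0}\,d\Phi\le e^2\sum_{j\ge1}\frac{\Gamma_j(r)^2}{j!}.$$

By (14), the chi-square divergence for one pair $(Y,Z)$ is at most $e^2/(40n)$. For $n$ pairs it is at most $\exp(e^2/40)-1<1/4$, so the total variation distance is at most $1/4$.

The map $(Y,Z)\mapsto(Y,-Z)$ preserves the distribution under $P_0$ and carries that under $P_+$ to that under $P_-$. The triangle inequality now gives the first assertion. The second follows because $P_-\in\mathcal P_\lambda$ and $\{\hat\alpha-\mu(0)\}^2+\{\hat\alpha+\mu(0)\}^2\ge2\mu(0)^2$. □

Fix an even, infinitely differentiable $\phi:\mathbb R\to[0,1]$ which equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $\xi(r)=1-\phi(r/2)$, so that $\xi=0$ on $[0,1]$ and $\xi=1$ on $[2,\infty)$. The letter $a$ denotes a sufficiently small constant in $(0,1)$.

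We shall use the following elementary implication, valid for $0<h\le1$ and finite $t\ge0$, in which $\partial^i$ is any partial derivative of order $i$:

$$\sup_B|\partial^ig|\le Ah^{t-i}\ \text{ for }0\le i\le\lceil t\rceil\quad\Longrightarrow\quad\|g\|_t\le CA.\tag{15}$$

To see it, use the mean value theorem for points less than $h$ apart and the supremum bound for all other pairs.

THE CASE $s\le p$. This is the classical bound. Take $\ell=1$, $h=n^{-1/(2s+d)}$, the uniform design and $\mu(u)=u_1+ah^s\phi(|u|/h)$. Then $P_+\in\mathcal P_1$ by (15), and $|\Gamma_j(r)|\le j2^{j-1}ah^s1(r\le h)$. The sum in (14) is at most $Ca^2/n$, and Lemma 2 gives $R_n(\lambda)\ge ch^{2s}$.

THE CASE $d=1$, $s>p$. If $s>5p$, define $\ell,h,\delta,h_0$ by (5). If $p<s\le5p$, take $\ell=1$, $h_0=n^{-1/(2p+1)}$, $\delta=h_0^p$ and $h=\delta^{1/s}$. In both cases $\ell\ge\lambda$, $\delta=h^s$ when $s$ is finite, and

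$$nh_0\delta^2=1,\qquad\delta\le\ell h_0^p,\qquad\ell^4h^5\le h_0\le h\le1.\tag{16}$$

Let $b(u)=a\delta\phi(u/h)$ if $s<\infty$. If $s=\infty$, in which case $h=1$, let $b(u)=a\delta$. On $[-1,1]$ define

$$\mu(u)=\ell u+b(u),\qquad f(u)=\tfrac12\{1-g(u)\},\qquad g(u)=\frac{b(u)\,\xi(u/h_0)}{\ell u}.\tag{17}$$

The function $g$ is odd and vanishes on $[-h_0,h_0]$. For $i\le\lceil\gamma\rceil$, (16) gives

$$|g^{(i)}|\le Ca\delta\ell^{-1}h_0^{-1-i}\le Cah_0^{\gamma-i}.$$

By (15), $\|g\|_\gamma\le Ca$, and likewise $\|b\|_s\le Ca$ for finite $s$. So for small $a$, (17) defines a member $P_+$ of $\mathcal P_\lambda$ under which $Y$ is uniform on $[0,1]$.

Write $b$, $g$ and $\xi$ for $b(r)$, $g(r)$ and $\xi(r/h_0)$, and let $S$ be a symmetric random sign. Then

$$\Gamma_j(r)=E\{(S\ell r+b)^j-(S\ell r)^j\}-\tfrac12g\,\{(b+\ell r)^j-(b-\ell r)^j\}.$$

All the $\Gamma_j$ vanish for $r>h$. Since $g\ell r=b\xi$,

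$$\Gamma_1=b(1-\xi),\qquad\Gamma_2=b^2(1-2\xi),\qquad|\Gamma_j|\le2jb(\ell r+b)^{j-1},$$

the last by the mean value theorem. In particular, $\Gamma_1$ vanishes for $r\ge2h_0$. As $b\le\delta\le\ell h\le1$, we have $|\Gamma_j|\le j2^ja\delta(\ell h)^2$ for $j\ge3$. By (16), which also gives $\delta\le h_0$, the sum in (14) is at most

$$Ca^2\delta^2(h_0+\delta^2+\ell^4h^5)\le Ca^2\delta^2h_0=Ca^2/n.$$

Lemma 2 gives $R_n(\lambda)\ge a^2\delta^2/2$. This completes the proof of Theorem U.1. □

THE CASE $d\ge2$. Take $\ell=1$, $h_0=n^{-1/(2p+d)}$, $\theta=ah_0^p$ and $\mu(u)=\theta+u_1$. We construct a design which hides the shift $\theta$ from more and more moments as the distance increases.

Let $W$ be the first coordinate of a uniform point on the unit sphere. Its density on $(-1,1)$ is proportional to $(1-w^2)^{(d-3)/2}$. The corresponding orthonormal polynomials $Q_0=1,Q_1,\dots$ are the normalized ultraspherical polynomials (Chebyshev polynomials if $d=2$). They satisfy

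$$wQ_j=\alpha_{j+1}Q_{j+1}+\alpha_jQ_{j-1},\qquad j\ge1,$$

with $\alpha_j>0$ and $\alpha_j\to1/2$ [Szegő (1975), Section 4.7]. By induction there is $M\ge1$, depending only on $d$, such that $|Q_j(z)|\le M^j$ for complex $|z|\le3$. Cauchy's estimate gives $|Q_j^{(i)}|\le i!\,M^j$ on $[-2,2]$.

For $j\ge1$ and $|v|\le1$, put $c_j(v)=EQ_j(W-v)$. Since $c_j(0)=0$,

$$|c_j(v)|\le M^j|v|,\qquad|c_j^{(i)}(v)|\le i!\,M^j.\tag{18}$$

Let $r_j=(2M^2)^jh_0$, and on $B$ define

$$f=v_d^{-1}\Big(1+\sum_{j\ge1}g_j\Big),\qquad g_j(u)=\xi(|u|/r_j)\;c_j(\theta/|u|)\;Q_j(u_1/|u|),$$

where $g_j(u)=0$ for $|u|\le r_j$. Only the finitely many terms with $r_j<1$ contribute, and $\theta/|u|\le1$ wherever a term is nonzero.

Let $|u|\ge r_j$ and $0\le i\le\lceil\gamma\rceil$. By (18) and the chain rule, the partial derivatives of order $i$ of the three factors of $g_j$ are bounded, respectively, by

$$Cr_j^{-i},\qquad CM^j\theta r_j^{-1-i},\qquad CM^jr_j^{-i}.$$

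Since $p\ge1$, it follows that

$$|\partial^ig_j|\le CM^{2j}\theta r_j^{-p}\,r_j^{\gamma-i}\le Ca2^{-j}r_j^{\gamma-i}.$$

Thus $\sum_j\|g_j\|_\gamma\le Ca$ by (15). Each $g_j$ has mean 0 on every sphere about the origin. For small $a$, therefore, $f$ is a density satisfying Assumption 1 and the distribution of $Y$ is the same as under $P_0$. The resulting $P_+$ belongs to $\mathcal P_1$ for every $s$.

Under $P_+$, given $Y=r$, the variable $u_1/r$ evaluated at $u=X$ has density

$$1+\sum_{i\ge1}\xi(r/r_i)c_i(\theta/r)Q_i$$

relative to the distribution of $W$. If $r\ge2r_j$, orthonormality shows that the expectation of $Q_i$ under this density is $c_i(\theta/r)=EQ_i(W-\theta/r)$ for $1\le i\le j$. Its first $j$ moments are then those of $W-\theta/r$, so the first $j$ conditional moments of $\mu(X)$ are those of $rW$. Hence

$$\Gamma_j(r)=0\qquad\text{for }r\ge2r_j.\tag{19}$$

For arbitrary $r$, since $Q_i$ is orthogonal to all polynomials of lower degree,

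$$\Gamma_j(r)=E\{(rW+\theta)^j-(rW)^j\}+\sum_{i=1}^j\xi(r/r_i)c_i(\theta/r)\,E\{Q_i(W)(rW+\theta)^j\}.$$

The first term is at most $j2^{j-1}\theta$ in absolute value. A nonzero term of the sum has $r\ge\theta$. By (18) and $E|Q_i(W)|\le1$, its absolute value is at most $M^j(\theta/r)(2r)^j$. Consequently $|\Gamma_j(r)|\le2j(2M)^j\theta$. Together with (19), this bounds the sum in (14) by

$$\sum_{j\ge1}\frac{4j^2(2M)^{2j}\theta^2(2r_j)^d}{j!}=2^{d+2}\theta^2h_0^d\sum_{j\ge1}\frac{j^2\{4M^2(2M^2)^d\}^j}{j!}\le\frac{Ca^2}{n}.$$

For small $a$, Lemma 2 gives the second assertion of Theorem M.1 and the bound $R_n(\lambda)\ge\theta^2/2$. With the case $s\le p$, this completes the proof of Theorem M.1. □

PROOF OF THE LOWER BOUND IN PROPOSITION L. Since $R_n^{\rm lin}\ge R_n$, only the case $d=1$, $s>5p$ remains. Use (17) with $\ell=1$, $h_0=n^{-1/(2p+1)}$, $\delta=h_0^p$ and $b\equiv a\delta$. Both $P_0$ and $P_+$ then lie in $\mathcal P_1$, and $Y$ is uniform under both. We have $m=0$ under $P_0$ and $m=\Gamma_1$ under $P_+$, where

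$$nE\Gamma_1(Y)^2\le2na^2\delta^2h_0=2a^2.\tag{20}$$

Write a linear combination as $w_0+\sum_iw_iZ_i$, with coefficients depending on the distances. Given the distances, let $V_0$ and $V_+$ be its MSE's under $P_0$ and $P_+$. Then

$$V_0\ge w_0^2+\sum_iw_i^2,\qquad V_+\ge\Big\{a\delta-w_0-\sum_iw_i\Gamma_1(Y_i)\Big\}^2.$$

By the Cauchy–Schwarz inequality,

$$a^2\delta^2\le(V_0+V_+)\Big\{2+\sum_i\Gamma_1(Y_i)^2\Big\}.$$

Jensen's inequality and (20) now give $E(V_0+V_+)\ge a^2\delta^2/4$, as required. □

PROOF OF REMARK 2.3. Keep the designs and the affine regressions of the preceding proof, but let $Z$ take only the values $\pm4$, with the prescribed conditional mean. The errors are bounded and their conditional variance $16-\mu^2$ is continuous. Given $Y=r$, the response is symmetric under $P_0$ and has mean $\Gamma_1(r)$ under $P_+$. By (20), the chi-square divergence for one pair $(Y,Z)$ is $E\Gamma_1(Y)^2/16\le1/(8n)$, which is less than $e^2/(40n)$. The rest of the proof of Lemma 2 applies unchanged. Every combination therefore has MSE at least $a^2n^{-2p/(2p+1)}/2$ under $P_+$ or $P_-$. □
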